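# A Sharp Oracle Inequality for Fully Bayesian Bridge Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior mean in bridge regression when the exponent $\alpha$ is uniform on $(0,2)$, the penalty weight has a gamma prior, and the error precision has a truncated gamma prior. None of these priors depends on the dimension or the sparsity. The design is Gaussian, with an unknown covariance whose eigenvalues are bounded away from zero and infinity. We prove that the prediction risk at $\beta^0$ is asymptotically at most $\|\beta^0-b\|_\Sigma^2+2\sigma_0^2s\log(ep/s)$ for any $s$-sparse $b$ whose entries satisfy a mild size condition. We assume that $s\to\infty$, that this bound is $o(\min(n,p))$, and that $\log n=O(\log p)$. Neither constant can be improved. In this regime the estimator attains the exact minimax risk over sparse vectors with polynomially bounded entries and, for isotropic designs, over small $\ell_q$ balls for every $0<q\le2$. Under strong sparse signals the posterior of $\alpha$ moves to zero, and bounding $\alpha$ away from zero can increase the risk by a power of $n$.

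## 1 Introduction

Given responses $y\in\mathbb R^n$ and an $n\times p$ matrix $X$, bridge regression (Frank and Friedman, 1993) minimizes
$$|y-X\beta|^2+\lambda\sum_{j=1}^p|\beta_j|^\alpha .$$
The family contains ridge regression at $\alpha=2$, the lasso at $\alpha=1$, and subset selection in the limit $\alpha\to0$. Different exponents suit different signals, yet $\alpha$ is usually fixed in advance. Hastie et al. (2009, p. 72) doubt that estimating it is worthwhile.

Bayesian versions were developed by Park and Casella (2008) for $\alpha=1$ and by Polson et al. (2014) for $\alpha\le1$. Xiang and Jones (2017) proposed averaging over both $\lambda$ and $\alpha$, so that one posterior mean would serve for sparse and dense signals. They supported the proposal with simulations, a tail robustness property, and consistency results for $p=o(n)$. How well the averaged estimator can perform was left open.

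We answer this question for well-conditioned Gaussian designs. We use a single penalty weight and let the prior for $\alpha$ reach zero. The posterior mean $\hat\beta$ then satisfies
$$E\|\hat\beta-\beta^0\|_\Sigma^2\le(1+o(1))\left\{\|\beta^0-b\|_\Sigma^2+2\sigma_0^2\,s\log(ep/s)\right\}\tag{1}$$
for $s$-sparse vectors $b$ with, for example, entries at most polynomial in $p/s$. The main conditions are that $s\to\infty$ and that the right side is $o(\min(n,p))$. The true $\beta^0$ need not be sparse. The estimator uses neither $s$ nor $\Sigma$, and it needs only a lower bound for $\sigma_0$. We also show that (1) fails for the same model with any fixed exponent, or with any prior that keeps the exponent away from zero.

The penalty in (1) comes from model selection (Birgé and Massart, 2001). In the normal means problem, exact minimax constants are attained adaptively by false discovery rate thresholding (Abramovich et al., 2006) and by penalized selection (Wu and Zhou, 2013). For regression with isotropic Gaussian design, exact sparsity and known variance, Su and Candès (2016) obtained the constant $2$ adaptively with SLOPE, and Guo et al. (2024) determined the minimax risk in expectation. Exponential weighting gives leading constant one for general fixed designs, but it uses a tempered likelihood and has a larger constant in the penalty (Dalalyan and Tsybakov, 2008).

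For ordinary posteriors, Castillo et al. (2015) showed that the Bayesian lasso contracts too slowly. Priors with polynomial tails give nearly optimal rates in regression (Song and Liang, 2023) and approach the exact constant for normal means (Song, 2020). Precise risk calculations for other shrinkage families under sparsity appear in Han (2026) and in arXiv:2612.38493. Ke and Fan (2021) consider bridge priors with a fixed exponent. The closest idea to ours is that of Agapiou et al. (2026), who let the exponent tend to zero deterministically and adapt to smoothness up to logarithmic factors. We know of no published estimator shown to satisfy (1), with these two constants, when the design is correlated and both its covariance and the error variance are unknown.

Section 2 specifies the model, Section 3 states the results, and Section 4 discusses their scope. The proofs occupy the appendices.

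## 2 Hierarchical Model

The working model is $y\mid X,\beta,\gamma\sim\mathrm N(X\beta,\gamma^{-1}I_n)$. Given $(\lambda,\alpha)$, the coefficients are independent with density
$$g(x)=\frac{\lambda^{1/\alpha}}{2\Gamma(1+1/\alpha)}\exp\{-\lambda|x|^\alpha\}.$$
The remaining parameters are independent, with
$$\alpha\sim\mathrm{Unif}(0,2),\qquad\lambda\sim\mathrm{Gamma}(e_1,f_1),\qquad\gamma\sim\mathrm{Gamma}(e_3,f_3)\text{ restricted to }(0,\bar\gamma].\tag{2}$$
The shapes $e_1,e_3$, the rates $f_1,f_3$ and the cap $\bar\gamma$ are fixed positive numbers. We write $\nu$ for the joint prior and set $\hat\beta=E[\beta\mid X,y]$.

Our $\lambda$ corresponds to $\gamma\lambda/2$ in Xiang and Jones (2017), and we take it independent of $\gamma$. We omit their coefficient-specific spike-and-slab weights, and we cap $\gamma$. The essential change is that their lower endpoint $k_1>0$ for $\alpha$ is replaced by zero.

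To see why zero matters, note that $\lambda|x|^\alpha\approx\lambda+\alpha\lambda\log|x|$ for small $\alpha$. Suppose $\alpha\lambda=1+\epsilon$ and $1/\alpha$ is a suitable multiple of $\log(p/s)$. Then $g$ puts nearly all its mass near the origin and behaves roughly like $(s/p)|x|^{-1-\epsilon}$ over a long range. Thus the bridge family already contains a spike with a heavy-tailed slab for every sparsity level, although each of its members has moments of all orders.

## 3 Theory

The data satisfy $y=X\beta^0+\sigma_0Z$, where $Z\sim\mathrm N(0,I_n)$ is independent of $X$. The rows of $X$ are independent $\mathrm N(0,\Sigma/n)$ vectors, so its columns have length of order one. We write $|v|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^T\Sigma v$. The excess prediction error at a new observation is $\|\hat\beta-\beta^0\|_\Sigma^2/n$.

Limits are taken as $n\to\infty$, and $p,\Sigma,\beta^0$ may depend on $n$. Three conditions are in force throughout:

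(i) the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$;

(ii) $\sigma_0$ is fixed and $\sigma_0^{-2}\le\bar\gamma$;

(iii) $\log n=O(\log p)$.

### 3.1 Oracle Inequality

**Theorem 1.** *Let $s\le p$ with $s\to\infty$, and put $L=\log(ep/s)$. Let $b\in\mathbb R^p$ have at most $s$ nonzero entries and satisfy*
$$\sum_j|b_j|^{1/L}=O(s).\tag{3}$$
*Set $K=\|\beta^0-b\|_\Sigma^2+2\sigma_0^2sL$. If $K=o(\min(n,p))$, then*
$$E\|\hat\beta-\beta^0\|_\Sigma^2\le(1+o(1))K.$$

*Proof.* Given in Appendix A.

Condition (3) holds whenever $\max_j|b_j|$ is bounded by a fixed power of $p/s$.

**Remark 1.** The calculation sketched in Section 2 controls the marginal likelihood. The main difficulty is to pass from there to the risk of the untempered posterior mean without losing a constant. The prior on $\lambda$ makes this possible. It gives an identity, (13) below, that expresses the contribution of all but a few coefficients through those few. We find the few by a sequential search in which no coefficient influences its own selection.

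### 3.2 Exact Minimaxity

**Theorem 2.** *Consider either of the following settings.*

*(a) For a fixed $c_0>0$, $\Theta$ consists of the vectors with at most $s$ nonzero entries, each bounded in absolute value by $(p/s)^{c_0}$. Here $s\to\infty$, $s/p\to0$ and $R_n=2\sigma_0^2s\log(p/s)$.*

*(b) $\Sigma=I$, $q\in(0,2]$ is fixed, and $\Theta=\{\beta:\sum_j|\beta_j|^q\le p(\sigma_0\eta)^q\}$. Here $\eta\to0$, $p\eta^q/(\log\eta^{-q})^{q/2}\to\infty$ and $R_n=\sigma_0^2p\eta^q(2\log\eta^{-q})^{1-q/2}$.*

*If $R_n=o(n)$, then*
$$\sup_{\beta^0\in\Theta}E\|\hat\beta-\beta^0\|_\Sigma^2\ \sim\ \inf_{\tilde\beta}\sup_{\beta^0\in\Theta}E\|\tilde\beta-\beta^0\|_\Sigma^2\ \sim\ R_n,$$
*where the infimum includes estimators that know $\Theta$, $\Sigma$ and $\sigma_0$.*

*Proof.* Given in Appendix B.

Part (a) shows that no estimator can lower the constant $2$ in (1). Part (b) with $q=2$, applied with $b=0$ and $s$ growing slowly, shows the same for the leading constant $1$.

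### 3.3 Posterior of $\alpha\mid y$

In the sparse simulations of Xiang and Jones (2017), where $\alpha\ge1/2$, the posterior favored exponents near the lasso. The next theorem describes a different asymptotic behavior for model (2), and the price of preventing it.

**Theorem 3.** *(a) Suppose $\beta^0$ has exactly $s$ nonzero entries and the conditions of Theorem 1 hold with $b=\beta^0$. If the smallest nonzero $|\beta_j^0|^2/L$ tends to infinity, then*
$$\Pr\left(\alpha\le9L^{-1}\log L\mid X,y\right)\to1\quad\text{in probability}.$$

*(b) Replace the prior for $\alpha$ in (2) by any distribution on $[k_1,2]$, where $k_1>0$ is fixed. Let $\beta^0$ have $s\ge\sqrt p$ entries equal to $\mu$ and the rest zero. If $\mu\to\infty$, $\mu^2\le(p/s)^{k_1/16}$ and $s\mu^2=o(n)$, then*
$$E|\hat\beta-\beta^0|^2\ge(1-o(1))|\beta^0|^2 .$$

*Proof.* Given in Appendix C.

Part (b) allows point masses, so it covers the Bayesian lasso and Bayesian ridge regression. For example, take $p=n$, $s=\lceil\sqrt n\rceil$ and $\mu^2=(p/s)^{k_1/16}$. With $\alpha\ge k_1$ the risk is at least of order $n^{1/2+k_1/32}$. Under (2) it is at most $(1+o(1))\sigma_0^2n^{1/2}\log n$.

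## 4 Final Remarks

Within the setting of Section 3, estimating the exponent does repay the effort. A uniform prior that reaches zero gives exact minimaxity from sparse vectors through small $\ell_2$ balls, while every fixed exponent can lose a power of $n$.

The risk bounds concern the posterior mean, and we make no claim about the spread of the posterior or the coverage of credible sets. The proofs use Gaussian design, bounded conditioning and $K=o(\min(n,p))$, so they do not reach the regime where the risk is proportional to $n$. We also give no mixing bound for samplers, which by Theorem 3 must be able to visit very small exponents.

## Appendix A. Proof of Theorem 1

Dividing $y$ and $\beta$ by $\sigma_0$, we assume $\sigma_0=1\le\bar\gamma$. This replaces $f_1$ by $f_1\sigma_0^{-\alpha}$, which lies between two positive constants. Every use of $f_1$ is conditional on $\alpha$, so we keep the same symbol. The hypotheses imply $L\to\infty$ and $\log n=o(sL)$.

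Write $\|v\|=\|v\|_\Sigma$ and $(v,w)=v^T\Sigma w$. Let $v_S$ be $v$ with the entries outside $S$ set to zero. Fix a set $B$ of size $s$ containing the support of $b$, and put
$$J=\sum_{j\in B}\log(1+|b_j|).$$
Constants $c,C>0$ do not depend on $n$, and all bounds are for large $n$.

We compare two joint laws of the data and parameters. Under $P$, the data follow the true model and the parameters are drawn from the posterior. Under $Q$, the parameters are drawn from $\nu$ independently of $X$, and $y$ follows the working model. Then $dP/dQ=e^\Lambda$, where $\Lambda$ is the log ratio of the true and marginal densities of $y$ given $X$.

Expectation under $P$ is written $E$, and posterior expectation is written $\langle\cdot\rangle$. With $D=E\Lambda$, the Donsker–Varadhan inequality reads
$$E\psi\le D+\log E_Qe^\psi.\tag{4}$$
Under either law, define
$$d=\beta^0-\beta,\qquad Z=y-X\beta^0,\qquad\rho=y-X\beta=Z+Xd,$$
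$$z=Z/\sqrt n,\qquad\xi=\gamma\rho/\sqrt n,\qquad t=z\cdot\xi,\qquad\tau^2=\gamma^{-1}+\|d\|^2/n,\qquad r=|z|/\tau^2.$$

### A.1 Prior Mass

**Lemma 1.** *We have $J=O(K)$ and $D\le K/2+J+o(K)$. For every event $\mathcal A$,*
$$P(\mathcal A)\le e^{CK}Q(\mathcal A)^{1/2}.\tag{5}$$

*Proof.* Let $F$ be a set of parameters on which $1-1/n\le\gamma\le1$. Let $\nu_F$ be the prior conditioned on $F$, and suppose $\Delta=\int\|d\|^2d\nu_F\le n/4$. Jensen's inequality gives
$$\Lambda\le\log\frac2{\nu(F)}+\int\left(Z\cdot Xd+\tfrac12|Xd|^2\right)d\nu_F.$$
Take expectations of this bound and of its exponential, integrating first over $Z$. Since $E\exp\int|Xd|^2d\nu_F\le(1-2\Delta/n)^{-n/2}$, we get
$$D\le\log\frac2{\nu(F)}+\frac\Delta2,\qquad Ee^\Lambda\le\frac{2e^{2\Delta}}{\nu(F)}.\tag{6}$$
By Cauchy–Schwarz, $P(\mathcal A)^2\le Q(\mathcal A)Ee^\Lambda$. It remains to choose $F$.

Fix $\epsilon\in(0,1/2)$ and put $k_0=L/\{\epsilon-\log(1+\epsilon)\}$. Consider the region
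$$k_0\le1/\alpha\le k_0+1,\qquad(1+\epsilon)/\alpha\le\lambda\le(1+\epsilon)/\alpha+1.$$
It has prior probability at least $e^{-C_\epsilon L}$. On it, $\alpha\le\epsilon^2/L$ and $1+\epsilon\le\alpha\lambda\le1+2\epsilon$. By Stirling's formula, $w=2g(1)$ is within a factor $C_\epsilon$ of $L^{-1/2}e^{-L}$. Let $F$ require that $(\lambda,\alpha)$ lie in this region, that $1-1/n\le\gamma\le1$, and that $\max_j|\beta_j-b_j|\le1$.

Since $|x|^\alpha-1\ge\alpha\log|x|$, we have $g(x)\le\frac w2|x|^{-\alpha\lambda}$. Hence $p\int\min(x^2,1)g(x)\,dx\le C_\epsilon s$. The constraints off $B$ therefore have conditional probability at least $e^{-C_\epsilon s}$, and $\int|\beta-b|^2d\nu_F\le C_\epsilon s$. In particular, $\Delta\le\|\beta^0-b\|^2+o(K)$.

For $j\in B$, put $\ell_j=\log(1+|b_j|)$. The constraint on $\beta_j$ has conditional probability at least
$$2g(1+|b_j|)\ge w\exp\{-\alpha\lambda\ell_je^{\alpha\ell_j}\}.$$
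By (3), $\sum_Be^{\ell_j/L}=O(s)$. Thus $J=O(sL)$ and
$$\sum_B\ell_je^{\alpha\ell_j}\le J+\alpha\sum_B\ell_j^2e^{\alpha\ell_j}\le J+C\epsilon^2sL.$$
Altogether,
$$-\log\nu(F)\le sL+J+C\epsilon sL+C_\epsilon(L+\log n+s\log L).$$
The last term is $o(K)$. Since $\epsilon$ is arbitrary, (6) proves the lemma. ∎

### A.2 Consequences of the Change of Measure

Apart from conditions (i)–(iii), this subsection uses only (5), $D\le CK$, and $1\le K=o(\min(n,p))$.

Call an event *negligible* if its $P$-probability is $O(n^{-m})$ for every $m$. Such an event contributes $o(1)$ to the mean of any variable whose second moment is at most polynomial in $n$.

Set $U=\Sigma^{-1/2}X^TZ/|z|$. Under $P$, $U\sim\mathrm N(0,I_p)$. Under $Q$, given the parameters, each row of $X$ is jointly Gaussian with the corresponding entry of $Z$, and that entry has variance $\tau^2$. Conditioning also on $Z$ gives
$$U\sim\mathrm N\left(-r\Sigma^{1/2}d,\ I_p-\frac{\Sigma^{1/2}dd^T\Sigma^{1/2}}{n\tau^2}\right)\quad\text{under }Q.\tag{7}$$

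**Lemma 2.** *(a) For any vector $v=v(\beta)$, we can write $\gamma\rho\cdot Xv=|\xi|\,\|v\|\,N$, where $EN^{2m}\le C_mK^m$ for every $m$.*

*(b) Each of $|z|$, $\tau$, $r$, $\gamma|\rho|^2/n$ and $t$ has bounded moments of every order. For fixed $\epsilon>0$, each is within $\epsilon$ of $1$ off a negligible event. Also, $E(t-1)^2\le CK/n$.*

*(c) If $\epsilon=\epsilon_n\in(0,1)$ and $\epsilon^2p/K\to\infty$, then $P(\|d\|^2>\epsilon p)\le Ce^{-c\epsilon^2p}+Ce^{-cn}$.*

*Proof.* (a) Under $Q$, the matrix $X$ is independent of $\rho$ and the parameters, so $N$ is standard normal. By (5), $P(|N|>x)\le2e^{CK-x^2/4}$.

(b) The variable $|Z|^2$ is $\chi_n^2$ under $P$, while $|Z|^2/\tau^2$ and $\gamma|\rho|^2$ are $\chi_n^2$ under $Q$. If $V$ is any of these three, then
$$P\{|\log(V/n)|>x\}\le2\exp\{CK-cn\min(x,x^2)\}.$$
This proves the claims for the first four variables and gives $E(V/n-1)^2\le CK/n$. For $t$, use $t=\gamma|\rho|^2/n-\gamma\rho\cdot Xd/n$. By (a), the last term is at most $|\xi|\tau|N|/\sqrt n$ in absolute value, and $|\xi|^2\le\bar\gamma\,\gamma|\rho|^2/n$.

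(c) Suppose $r\ge1/2$ and $\|d\|^2>\epsilon p$. Under (7), the component of $U$ along $\Sigma^{1/2}d$ has absolute mean at least $\sqrt{\epsilon p}/2$ and variance at most one. The orthogonal part has squared length $\chi_{p-1}^2$. Thus $|U|^2\le p(1+\epsilon/32)$ has conditional $Q$-probability at most $Ce^{-c\epsilon^2p}$, and (5) transfers this bound to $P$. The reverse inequality has $P$-probability at most $e^{-c\epsilon^2p}$. Finally, $P(r<1/2)\le Ce^{-cn}$. ∎

The next lemma shows that the conditional bias of a posterior draw and its departure from the prior are jointly limited by $D$. Write $H(W)$ for Shannon entropy under $P$.

**Lemma 3.** *Let $W$ be a discrete function of $\beta$. Put $h=E[d\mid W]$ and $a=(d,h)/\|h\|$, with $a=0$ when $h=0$. Let $\psi$ be an integrable function of the parameters with $E_Qe^\psi\le1$. Then $E\|h\|^2\le Ea^2$, and for fixed $\epsilon\in(0,1)$,*
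$$(1-\epsilon)Ea^2+2E\psi\le2D+C_\epsilon\{1+H(W)\},\tag{8}$$
*uniformly in $W$ and $\psi$. In particular,*
$$E\|h\|^2\le Ea^2\le C\{K+H(W)\}.\tag{9}$$
*If $H(W)=o(K)$, then $\|h\|^2/K$ is uniformly integrable and $E[Z\cdot Xh]=o(K)$.*

*Proof.* Since $\|h\|=E[a\mid W]$, we have $\|h\|^2\le E[a^2\mid W]$. Set
$$N_1=U\cdot\Sigma^{1/2}h/\|h\|,\qquad N_2=N_1+ra,$$
both zero when $h=0$.

Under $P$, the variable $N_1$ is selected by $W$ from a fixed family of variables, each standard normal or zero. If $\pi_w=P(W=w)$, then $E[\pi_We^{N_1^2/4}]\le\sum_w\pi_w\sqrt2$. Jensen's inequality gives $EN_1^2\le4H(W)+2$.

Under $Q$, given $Z$ and the parameters, (7) shows that $N_2$ is centered normal with variance at most one. Hence (4) gives, for $\delta\in(0,1)$,
$$(1-\delta)EN_2^2+2E\psi\le2D+\log(1/\delta).$$
Off the negligible event $\{r<1-\delta\}$, we have $(1-\delta)|a|\le|N_1|+|N_2|$. On that event, $a^2\le n\tau^2$. Taking $\delta$ small proves (8), and $\psi=0$ gives (9).

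Suppose $H(W)=o(K)$. Then $EN_1^2=o(K)$, while $EN_2^4\le CK^2$ by (5). Thus $a^2/K$ is uniformly integrable, and so is $\|h\|^2/K$. The last claim follows from $Z\cdot Xh=|z|N_1\|h\|$ and Cauchy–Schwarz. ∎

### A.3 Selecting the Influential Coefficients

A *search* reads the integer parts $\lfloor\beta_j\rfloor$ in stages. It starts with $j\in B$ and chooses further indices using only values already read. Let $S$ be the set read and $W=(\lfloor\beta_j\rfloor)_{j\in S}$ the transcript. A search has two properties.

- **(S1)** The indicator $1\{j\in S\}$ does not depend on $\beta_j$. Indeed, two vectors differing only at $j$ produce the same search until $j$ is selected.
- **(S2)** The event $\{W=w\}$ equals $\{\lfloor\beta_j\rfloor=w_j\text{ for all }j\in S(w)\}$. These events are disjoint, so $\sum_w\prod_{j\in S(w)}q_j(w_j)\le1$ for any subprobability mass functions $q_j$ on $\mathbb Z$.

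The following construction is an energy increment argument, related to the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 4.** *There is a search such that, with $h=E[d\mid W]$,*
$$E|S|+H(W)+E\|\beta^0-\beta_S-h\|^2=o(K).$$

*Proof.* Fix a large integer $M$. Set $S_0=B$ and define recursively
$$W_k=(\lfloor\beta_j\rfloor)_{j\in S_k},\qquad m^k=E[\beta\mid W_k],\qquad S_{k+1}=S_k\cup\{j:|m_j^k|>M\}.$$
Every unit cube has positive probability, so this defines a search for every $\beta$. The sequence $m^k$ is a martingale. Hence $x_k=E\|\beta^0-m^k\|^2$ is nondecreasing, and it is finite by Lemma 2.

*Step 1: the search is short.* We have $E|m^k-b|^2\le C(K+x_k)$ and $|S_{k+1}\setminus S_k|\le|m^k-b|^2/M^2$. Since $s\le K/M$ for large $n$,
$$E|S_M|\le C(K+x_M)/M.$$
Apply Gibbs' inequality and (S2), with $q_j(i)\propto\exp(-|i-\lfloor b_j\rfloor|/M)$. Because $m_j^M\in[\lfloor\beta_j\rfloor,\lfloor\beta_j\rfloor+1]$ on $S_M$,
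$$H(W_M)\le E\sum_{j\in S_M}\left\{\log(3M)+\frac{2+|m_j^M-b_j|}M\right\}\le C(K+x_M)\frac{\log M}M.$$
By (9), $x_M\le C\{K+H(W_M)\}$. For large $M$, these bounds imply
$$x_M\le CK,\qquad E|S_M|+H(W_M)\le CK\frac{\log M}M,\tag{10}$$
with $C$ independent of $M$. Martingale increments are orthogonal, so there is a deterministic $k<M$ with $E\|m^{k+1}-m^k\|^2\le CK/M$.

Let $u$ be the restriction of $m^k$ to $S_{k+1}^c$. It is a function of $W_k$ and vanishes on $S_k$. It satisfies $\max_j|u_j|\le M$ and $E|u|^2=E[u\cdot\beta]\le CK$. We show next that $E|u|^2=o(K)$ for fixed $M$.

*Step 2: few products $u_j\beta_j$ are appreciable.* Put $Y=\sum_j\min(u_j^2\beta_j^2,1)$. Under $Q$, condition on $W_k$ and on the unordered list of $|\beta_j|$, $j\notin S_k$. By (S2) and the symmetry of the prior, these values appear in uniformly random order, with independent fair signs.

The entries of a uniformly permuted list are negatively associated. In particular, the mean of a product of nonnegative increasing functions of separate entries is at most the product of their means (Joag-Dev and Proschan, 1983). If $\bar Y$ is the conditional $Q$-mean of $Y$, it follows that $E_Q\exp(xY-e^x\bar Y)\le1$ for $x>0$. By (4),
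$$xEY\le D+e^xE\bar Y.$$
Using $|u|^2\le M^2(p-|S_k|)$, we have
$$\bar Y\le|\beta_{B^c}|^2\frac{|u|^2}{p-|S_k|}\le|\beta_{B^c}|^2\frac{|u|^2+M^2|S_k|}p\le M^2|\beta_{B^c}|^2,$$
with $\bar Y=0$ if $|S_k|=p$. Also $|\beta_{B^c}|^2\le C(K+\|d\|^2)$. For each fixed $\epsilon$, this is at most $C\epsilon p$ off a negligible event, by Lemma 2(c) and condition (iii). Thus $E\bar Y=o(K)$. Since $x$ is arbitrary, $EY=o(K)$.

*Step 3: the products have small total mean.* Let $T=\{j:|u_j\beta_j|>1\}$, so that $|T|\le Y$. The fair signs give
$$E_Q\exp\Big\{x\sum_{j\notin T}u_j\beta_j-x^2Y/2\Big\}\le1.$$
Applying (4) and optimizing over $x$ yields $E\sum_{j\notin T}u_j\beta_j\le\sqrt{2D\,EY}=o(K)$.

For $l\ge0$, put $I_l=\{j:2^{-l-1}M<|u_j|\le2^{-l}M\}$ and $T_l=T\cap I_l$. Compare the law of $T_l$ with the law that includes each element of $I_l$ independently with odds $4^{-l}$. As $|I_l|\le4^{l+1}|u|^2/M^2$, Gibbs' inequality gives
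$$H(T_l\mid W_k)\le l\log4\,E|T_l|+4^{-l}E|I_l|\le C(1+l)K.$$
Now apply (9) to the pair $(W_k,T_l)$. Since $u$ vanishes on $B$,
$$E[u_{T_l}\cdot\beta]=E\left[u_{T_l}\cdot\big(\beta^0-b-E[d\mid W_k,T_l]\big)\right]\le C2^{-l}M\sqrt{(1+l)K\,EY}.$$
Summing over $l$ proves $E|u|^2=o(K)$.

*Step 4: conclusion.* Take $S=S_{k+1}$ and $W=W_{k+1}$. Then
$$\beta^0-\beta_S-h=(m^{k+1}-\beta)_S+(m^{k+1}-m^k)_{S^c}+u.$$
The first term has squared Euclidean length at most $|S|$. By (10) and the choice of $k$, the quantity in the lemma is at most $CK(\log M)/M+o(K)$. Letting $M\to\infty$ slowly enough with $n$ completes the proof. ∎

### A.4 Gaussian Integration by Parts

Write $\xi\otimes v=\xi(\Sigma^{1/2}v)^T$, and use the Frobenius norm and inner product for matrices. Set
$$\Xi=\langle\xi\otimes d\rangle,\qquad\mathcal R=E|\Xi|^2<\infty.$$

**Lemma 5.** *(a) $E\|\hat\beta-\beta^0\|^2\le(1+o(1))\mathcal R+o(K)$.*

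*(b) $\mathcal R\le E[\gamma\rho\cdot Xd]+C$.*

*(c) For $h$ from Lemma 4, $E[\gamma\rho\cdot Xh]=E\|h\|^2+o(K+\mathcal R)$.*

*Proof.* We use Stein's (1981) identity $E[Nf(N)]=Ef'(N)$ in the independent standard normal entries of $Z$ and $G=\sqrt nX\Sigma^{-1/2}$. The marginal likelihood is bounded above and locally bounded away from zero. Every term obtained by differentiating under the integral is $P$-integrable by Lemma 2. The posterior averages below are therefore absolutely continuous on almost every coordinate line, with integrable derivatives, and the identity applies. The log likelihood has gradient $-\sqrt n\,\xi$ in $Z$ and $-\xi\otimes d$ in $G$.

(a) Let $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the posterior. Integration by parts in $Z$ gives
$$E\left[(|Z|^2-n)\langle t\rangle\right]=E\left[Z\cdot\nabla_Z\langle t\rangle\right]=E\left[\langle t\rangle+\langle\gamma\rangle|z|^2-n\operatorname{Var}(t)\right].$$
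The left side is at most $\{2nE(t-1)^2\}^{1/2}\le C\sqrt K$ in absolute value. Hence $nE\operatorname{Var}(t)\le C\sqrt K$.

Now $\langle t\rangle\langle d\rangle=\langle td\rangle-\operatorname{Cov}(t,d)$ and $\Sigma^{1/2}\langle td\rangle=\Xi^Tz$. Since $\langle d\rangle=\beta^0-\hat\beta$,
$$|\langle t\rangle|\,\|\hat\beta-\beta^0\|\le|z|\,|\Xi|+\{n\operatorname{Var}(t)\langle\tau^2\rangle\}^{1/2}.$$
By Lemma 2(b) and Markov's inequality, $\langle t\rangle$, $|z|$ and $\langle\tau^2\rangle$ are within any fixed $\epsilon$ of $1$ off a negligible event. This proves (a).

(b) For $v=v(\beta)$ and $\iota\in\{0,1\}$, integration by parts in $G$ gives
$$E[(\gamma\rho-\iota Z)\cdot Xv]=E\left[(\gamma-|\xi|^2+\iota t)(d,v)\right]+E\left[\langle(\xi-\iota z)\otimes v\rangle\cdot\Xi\right].\tag{11}$$
Given the data and $\beta$, the density $f$ of $\gamma$ is proportional to $\gamma^{n/2+e_3-1}e^{-\gamma(|\rho|^2/2+f_3)}$ on $(0,\bar\gamma]$. The inequality $\int_0^{\bar\gamma}(\gamma^2f)'\,d\gamma\ge0$ yields
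$$E[\gamma-|\xi|^2\mid X,y,\beta]\ge-2(e_3+1)\bar\gamma/n.$$
Take $\iota=0$ and $v=d$ in (11), and use $E\|d\|^2\le Cn$.

(c) Let $\Omega$ be the largest eigenvalue of $\langle(\xi-z)(\xi-z)^T\rangle$. We first show that $\Omega\to0$ in probability. For independent posterior draws, put $O_{ij}=\xi^i\cdot\xi^j$. Integration by parts in $Z$ gives two overlap identities of the type used by Ghirlanda and Guerra (1998):
$$Et=E\langle\gamma_1-|\xi^1|^2+O_{12}\rangle,$$
$$E\langle t_1O_{12}\rangle=E\langle O_{12}(\gamma_1-|\xi^1|^2-O_{12}+2O_{13})\rangle+O(1/n).$$
By Lemma 2(b), $t\to1$ and $\gamma-|\xi|^2\to0$ in every $L^m$. The first identity gives $E\langle O_{12}\rangle\to1$, and therefore
$$E|\langle\xi\rangle-z|^2=E\langle O_{12}\rangle-2Et+1\to0.$$
It follows that $E\langle O_{12}O_{13}\rangle=E(\xi\cdot\langle\xi\rangle)^2\to1$. The second identity now gives $E\langle O_{12}^2\rangle\to1$, so $O_{12}\to1$ in $L^2$. Thus
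$$E\Omega^2\le E\langle(O_{12}-t_1-t_2+|z|^2)^2\rangle\to0.$$

Take $\iota=1$ and $v=h$ in (11). By Lemma 3, $E[Z\cdot Xh]=o(K)$. Also $E(d,h)=E\|h\|^2$ and $E|(d,h)|\le Ea^2\le CK$. The first term on the right of (11) is therefore $E\|h\|^2+o(K)$, by Lemma 2(b).

The second term is at most $\{\mathcal R\,E[\Omega\|h\|^2]\}^{1/2}$ in absolute value. Off a negligible event, $\Omega\le\langle|\xi-z|^2\rangle\le C$. Since $\Omega\to0$ in probability and $\|h\|^2/K$ is uniformly integrable, $E[\Omega\|h\|^2]=o(K)$. This proves (c). ∎

### A.5 Completion of the Proof

Take $S$, $W$ and $h$ from Lemma 4, and define
$$A=\alpha\lambda\Big(f_1+\sum_{j\in S}|\beta_j|^\alpha\Big).$$
We bound $\mathcal R$ by $E\|h\|^2+EA$, and then bound that sum by $K$.

*The scale identity.* Let $X_j$ be the $j$th column of $X$. The full conditional density of $\beta_j$ is proportional to $\exp\{-\gamma|\rho|^2/2-\lambda|\beta_j|^\alpha\}$. Integrating the derivative of $\beta_j$ times this density gives
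$$E\left[\gamma\beta_jX_j\cdot\rho-\alpha\lambda|\beta_j|^\alpha+1\ \middle|\ X,y,\beta_{-j},\lambda,\alpha,\gamma\right]=0.\tag{12}$$
The full conditional of $\lambda$ is $\mathrm{Gamma}(p/\alpha+e_1,\ f_1+\sum_j|\beta_j|^\alpha)$, so
$$E\Big[\alpha\lambda\Big(f_1+\sum_{j=1}^p|\beta_j|^\alpha\Big)\Big]=p+e_1E\alpha.$$
By (S1), we may multiply (12) by $1\{j\notin S\}$ and sum over $j$. The terms of order $p$ cancel, leaving
$$E[\gamma\rho\cdot X\beta_{S^c}]=e_1E\alpha+E|S|-EA\ \ge\ -EA.\tag{13}$$

Write $d=h+(\beta^0-\beta_S-h)-\beta_{S^c}$. By Lemmas 2(a) and 4 and Cauchy–Schwarz, the middle term contributes $o(K)$ to $E[\gamma\rho\cdot Xd]$. Lemma 5(b), Lemma 5(c) and (13) now give
$$\mathcal R\le E\|h\|^2+EA+o(K+\mathcal R).\tag{14}$$

*The entropy bound.* Fix $\epsilon\in(0,1)$ and set
$$\psi=\frac{1-\epsilon}2A+\sum_{j\in B}\log\frac{1+|b_j|}{(1+|\beta_j-b_j|)^2}-C_\epsilon(|S|+1).$$
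We claim that $E_Qe^\psi\le1$ for a suitable $C_\epsilon$. Because $\alpha\le2$,
$$\int e^{(1-\epsilon)\alpha\lambda|x|^\alpha/2}g(x)\,dx=\{1-(1-\epsilon)\alpha/2\}^{-1/\alpha}\le\epsilon^{-1/2}.$$
After normalization, the integrand is a symmetric unimodal density $\tilde g$, so $\tilde g(x)\le1/(2|x|)$. Splitting the integral at $|x|=|b_j|/2$ shows that
$$\int\frac{1+|b_j|}{(1+|x-b_j|)^2}\,\tilde g(x)\,dx\le C.$$
Thus, given $(\lambda,\alpha)$, the factor of $e^\psi$ attached to each $j\in S$ integrates against $g$ to at most one. By (S2), the product of these factors has conditional mean at most one. The remaining factor is handled by
$$E_Q\left[e^{(1-\epsilon)\alpha f_1\lambda/2}\mid\alpha\right]\le\epsilon^{-e_1}.$$
This proves the claim.

For $j\in B$, the coefficient $\beta_j$ is within one of $\beta_j^0-h_j$. Hence $E\sum_B|\beta_j-b_j|\le s+C\sqrt{sK}=o(K)$, and
$$E\psi=\frac{1-\epsilon}2EA+J-o(K).$$
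Inequality (8) and Lemma 1 yield
$$(1-\epsilon)\left(E\|h\|^2+EA\right)\le2D-2J+o(K)\le K+o(K).$$
Since $\epsilon$ is arbitrary, (14) gives $\mathcal R\le(1+o(1))K$. Lemma 5(a) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Take $\sigma_0=1$. In setting (a), put $s_*=s$ and $\omega^2=2\log(p/s)$. In setting (b), put $\omega^2=2\log\eta^{-q}$ and $s_*=p\eta^q/\omega^q$. In both cases,
$$R_n=s_*\omega^2=o(\min(n,p)),\qquad s_*\to\infty,\qquad\omega^2\sim2\log(p/s_*).$$

*Upper bound.* Theorem 1 applies to arbitrary sequences, so it suffices to treat any sequence $\beta^0\in\Theta$. In (a), take $b=\beta^0$.

In (b), let $b$ retain the $s_0\le s_*$ entries of $\beta^0$ that exceed $\omega$ in absolute value. For fixed $\delta\in(0,1)$, take $s=\max(s_0,\lceil\delta s_*\rceil)$. Then $2L\sim\omega^2$. Once $1/L\le q$,
$$\sum_j|b_j|^{1/L}\le\omega^{1/L}\sum_j|b_j/\omega|^q\le\omega^{1/L}s_*=O(s),$$
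so (3) holds. Using $\min(x^2,\omega^2)\le|x|^q\omega^{2-q}$,
$$K\le(1+o(1))\Big\{\sum_j\min(|\beta_j^0|^2,\omega^2)+\delta s_*\omega^2\Big\}\le(1+\delta+o(1))R_n.$$
Apply Theorem 1 and let $\delta\to0$.

*Lower bound.* We use the sparse prior argument of Donoho and Johnstone (1994). Let the $\beta_j$ be independent, equal to $\pm\mu_j$ with probability $\pi/2$ each and zero otherwise, where
$$\pi=(1-\delta)s_*/p,\qquad\mu_j^2=(1-\delta)\omega^2/\Sigma_{jj}.$$
In this paragraph and the next, expectations include this prior. The Bayes risk is $E\|\beta\|^2-E\|E[\beta\mid X,y]\|^2$, and the first term equals $(1-\delta)^2R_n$.

Put $\beta_j^*=E[\beta_j\mid X,y,\beta_{-j}]$ and $v_j=|X_j|\mu_j$. Given $X$ and $\beta_{-j}$, the problem reduces to one normal observation. Bounding its posterior odds gives, with $N$ standard normal,
$$E(\beta_j^*)^2=E[\beta_j\beta_j^*]\le\pi\mu_j^2\,E\min\{1,\,2\pi e^{v_j^2/2+v_j|N|}\}.$$
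Now $v_j^2$ is distributed as $(1-\delta)\omega^2\chi_n^2/n$, and $\omega^2\sim2\log(1/\pi)$. The last expectation therefore tends to zero, uniformly in $j$. By Jensen's inequality and condition (i), $E\|E[\beta\mid X,y]\|^2=o(R_n)$. The Bayes risk is thus $(1-\delta)^2R_n-o(R_n)$.

Let $N_0$ be the number of nonzero coefficients. If $N_0\le s_*$, then $\beta\in\Theta$ and $\|\beta\|^2\le\kappa^2R_n$. Projecting an estimator onto this ball does not increase its loss at such $\beta$. After projection, the event $N_0>s_*$ contributes at most $C\omega^2E[N_01\{N_0>s_*\}]=o(R_n)$ to its average risk. Hence the minimax risk is at least $(1-\delta)^2R_n-o(R_n)$. Let $\delta\to0$. ∎

## Appendix C. Proof of Theorem 3

We use the notation of Appendix A, with $B$ the support of $\beta^0$. In (a), let $K=2sL$, so that Lemma 1 applies.

In (b), let $K=s\mu^2$ and use (6) with
$$F=\{\lambda\ge p/s,\ 1-1/n\le\gamma\le1\}.$$
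Since $s\ge\sqrt p$, we have $-\log\nu(F)\le C(p/s+\log n)\le Cs$. On $F$, the prior variance of each coefficient is $\lambda^{-2/\alpha}\Gamma(3/\alpha)/\Gamma(1/\alpha)\le Cs/p$. Thus $\Delta\le CK$, so (5) holds and $D\le CK$. Lemmas 2 and 3 are therefore available in both cases.

Let $T=\{j\in B:|\beta_j|>1\}$. We first show that, with $P$-probability tending to one,
$$|T|\le CK(s/p)^{\alpha/8}.\tag{15}$$
Lemma 2(c), with $\epsilon=(s/p)^{1/4}$, gives $|\beta_{B^c}|^2\le\kappa\epsilon p$ with probability tending to one. Hölder's inequality then gives
$$\sum_{j\notin B}|\beta_j|^\alpha\le\kappa p(s/p)^{\alpha/8}.$$
Under $Q$, given $(\lambda,\alpha)$, the variables $\lambda|\beta_j|^\alpha$ are independent $\mathrm{Gamma}(1/\alpha,1)$. Chernoff bounds, uniform in $\alpha\le2$, together with (5) show that with $P$-probability tending to one,
$$\alpha\lambda\sum_{j\notin B}|\beta_j|^\alpha\ge p/2,\qquad\alpha\lambda\sum_{j\in B}|\beta_j|^\alpha\le CK.$$
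The first inequality implies $\alpha\lambda\ge(p/s)^{\alpha/8}/(2\kappa)$, and the second implies $\alpha\lambda|T|\le CK$. This proves (15).

Since $H(T)\le s$, inequality (9) also gives $E|h|^2\le CK$ for $h=E[d\mid T]$.

(a) Let $\mu$ be the smallest nonzero $|\beta_j^0|$. For $j\in B\setminus T$ we have $|h_j|\ge\mu-1$. Hence
$$E|B\setminus T|\le CK/(\mu-1)^2=o(s).$$
With probability tending to one, $|T|\ge s/2$. Then (15) gives
$$\alpha\le\frac{8\log(CL)}{L-1}\le\frac{9\log L}L.$$
Markov's inequality converts this into the stated posterior convergence.

(b) Here $\alpha\ge k_1$, so (15) gives $|T|\le Cs(s/p)^{k_1/16}$ with probability tending to one. As $|T|\le s$, it follows that $E|T|=o(s)$. Therefore
$$E\sum_{j\in B}\beta_j\le s+E\sum_{j\in T}(\mu-h_j)\le s+\mu E|T|+\sqrt{CK\,E|T|}=o(s\mu).$$
Since $E\hat\beta=E\beta$,
$$E|\hat\beta-\beta^0|^2\ge\frac1s\Big(s\mu-E\sum_{j\in B}\beta_j\Big)^2\ge(1-o(1))s\mu^2.\qquad∎$$
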